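\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\xdag}{x^\dagger}

\title{On $\ell^1$-regularization with approximate source elements: a short proof of convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerth and Hofmann proved a convergence rate for $\ell^1$-regularization, valid for sparse and non-sparse solutions, whenever the linear forward operator is injective and weak$^*$-to-weak$^*$ continuous. Their proof rests on an inductive construction of elements in the range of the adjoint whose leading components are prescribed exactly. We show that this construction can be left out. It suffices to approximate each unit vector once, with summable errors, and to absorb the errors in the left-hand side of the variational source condition. The exact interpolation property becomes a by-product, obtained from one finite linear system. The constants of the original theorem are retained, and the rates for an a priori parameter choice and for the sequential discrepancy principle are read off from a single inequality.
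\end{abstract}

\section{Introduction}\label{sec:1}

Let $A:\ell^1\to Y$ be a bounded linear operator with values in a Banach space $Y$. The task is to recover a solution $\xdag\in\ell^1$ of
\begin{equation}\label{eq:opeq}
Ax=y
\end{equation}
from data $y^\delta\in Y$ with $\|y-y^\delta\|_Y\le\delta$, where $\delta>0$. In $\ell^1$-regularization one fixes $p>1$, selects a parameter $\alpha>0$ and approximates $\xdag$ by a solution $\xad$ of
\begin{equation}\label{eq:TIK}
\frac1p\|Ax-y^\delta\|_Y^p+\alpha\|x\|_{\ell^1}\to\min,\qquad x\in\ell^1.
\end{equation}
The usual route to an error bound of order $\varphi(\delta)$ is a \emph{variational source condition} (cf.~\cite{HKPS07,HofMat12})
\begin{equation}\label{eq:VI}
\beta\|x-\xdag\|_{\ell^1}\le\|x\|_{\ell^1}-\|\xdag\|_{\ell^1}+\varphi(\|Ax-A\xdag\|_Y)\quad\text{for all }x\in\ell^1,
\end{equation}
with $0<\beta\le1$. We are concerned with rate functions of the form
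\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\mathbb N}\Bigl(\sum_{k=n+1}^\infty|\xdag_k|+\gamma_n t\Bigr),
\end{equation}
where the numbers $\gamma_n$ do not depend on $\xdag$.

Burger, Flemming and Hofmann \cite{BFH13} obtained \eqref{eq:VI} with \eqref{eq:phi} under Grasmair's condition \cite{Gra09} that every unit vector has a source element, $e^{(k)}=A^*f^{(k)}$. Flemming and Hegland \cite{FleHeg15} found operators violating this condition. They asked instead for exact interpolation of the first $n$ components together with a small tail, see also \cite{FHV16} and Property~\ref{property} below. By an induction on $n$, Flemming and Gerth \cite{FleGer18} showed that such interpolation is possible for all injective weak$^*$-to-weak continuous operators. Gerth and Hofmann \cite{GerHof17} carried the argument over to weak$^*$-to-weak$^*$ continuous operators. Their main result consists of the equivalence of injectivity and the interpolation property, the resulting condition \eqref{eq:VI}, and the rates (Proposition~5.4, Theorem~5.5 and Corollary~5.6 there). Flemming's general existence theorem \cite{Fle17} provides variational source conditions with some rate function, but the form \eqref{eq:phi}, which gives the linear rate at sparse solutions, is not part of its statement.

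We reprove all three parts of the result of \cite{GerHof17}. The point is that exact interpolation is not needed for \eqref{eq:VI}. For \emph{any} $f^{(k)}\in Y^*$ and all $h\in\ell^1$ we have $h_k=\la e^{(k)}-A^*f^{(k)},h\ra+\la f^{(k)},Ah\ra$, and hence
\begin{equation}\label{eq:coord}
|h_k|\le\|e^{(k)}-A^*f^{(k)}\|_{\ell^\infty}\|h\|_{\ell^1}+\|f^{(k)}\|_{Y^*}\|Ah\|_Y.
\end{equation}
For the operators in question, the Hahn--Banach theorem makes the sum of all the errors $\|e^{(k)}-A^*f^{(k)}\|_{\ell^\infty}$ as small as we like. With $h=x-\xdag$ they contribute a small multiple of $\|x-\xdag\|_{\ell^1}$, whose only effect is to lower $\beta$. Thus the first argument in this line of work, the one in \cite{BFH13}, already covers the general case once it is allowed an error term.

This device has a finite-dimensional precedent in compressed sensing. Juditsky and Nemirovski \cite{JudNem11} derive recovery conditions for a matrix from approximate left inverses, and they relate exact and approximate interpolation of sign vectors by the change of constants $\varepsilon=\mu/(1+\mu)$ that also appears below. The inexact dual certificates of \cite{CanPla11} are in the same spirit. Perturbing a basis by summable errors is the classical idea of Krein, Milman and Rutman (cf.~\cite[Section~1.a]{LinTza77}). Our contribution is to use these ideas to remove the interpolation step from the proofs in \cite{FleGer18,GerHof17}.

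Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} reduces \eqref{eq:VI} to a stability estimate, and Section~\ref{sec:4} contains the theorem and the rates. The interpolation property is recovered in Section~\ref{sec:5}. In Section~\ref{sec:6} we compare the proofs and comment on two related situations.

\section{Preliminaries}\label{sec:2}

Scalars may be real or complex, and all dual pairings are bilinear. We write $P_nx=(x_1,\dots,x_n,0,\dots)$ and regard $\ell^1$ as the dual of $c_0$. An \emph{index function} is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero.

From now on $Y=Z^*$ for a Banach space $Z$, which we view as a subspace of $Y^*$ and which need not be separable. The operator $A$ is called \emph{weak$^*$-to-weak$^*$ continuous} if $x^{(m)}\rightharpoonup^*x$ in $\ell^1$ implies $Ax^{(m)}\rightharpoonup^*Ax$ in $Y$. In this case \eqref{eq:TIK} has a solution, because a minimizing sequence is bounded, hence has a weak$^*$ convergent subsequence, and both norms are weak$^*$ lower semicontinuous. For each $\alpha$ we let $\xad$ be any solution.

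Two parameter choices are considered. The \emph{a priori choice} is
\begin{equation}\label{eq:apriori}
\alpha=\frac{\delta^p}{\varphi(\delta)}.
\end{equation}
The \emph{sequential discrepancy principle} (cf.~\cite{AHM14,HofMat12}), with constants $\tau>1$, $0<q<1$ and $\alpha_0>0$, selects an $\alpha\in\{q^j\alpha_0:j\in\mathbb N\}$ for which
\begin{equation}\label{eq:sdp}
\|A\xad-y^\delta\|_Y\le\tau\delta<\|Ax_{\alpha/q}^\delta-y^\delta\|_Y.
\end{equation}

The following is \cite[Property~4.2]{GerHof17}, stated for a given $\mu\in[0,1)$ and a given real sequence $\{\gamma_n\}_{n\in\mathbb N}$. For complex scalars we read the interval $[-1,1]$ used there as the unit disc, so that it contains all signs.

\begin{property}\label{property}
For every $n\in\mathbb N$ and every $\xi=P_n\xi$ with $\|\xi\|_{\ell^\infty}\le1$ there is an $\eta\in Y^*$ such that
\begin{itemize}
\item[(a)] $P_nA^*\eta=\xi$,
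\item[(b)] $\|(I-P_n)A^*\eta\|_{\ell^\infty}\le\mu$,
\item[(c)] $\|\eta\|_{Y^*}\le\gamma_n$.
\end{itemize}
\end{property}

Our substitute involves neither $n$ nor $\xi$. We call $f^{(1)},f^{(2)},\ldots\in Y^*$ \emph{approximate source elements with tolerance} $\varepsilon$ if
\begin{equation}\label{eq:approx}
\sum_{k=1}^\infty\|e^{(k)}-A^*f^{(k)}\|_{\ell^\infty}\le\varepsilon.
\end{equation}

\section{Stability and variational source conditions}\label{sec:3}

In this section $A$ is any bounded linear operator. We work with the estimate
\begin{equation}\label{eq:stab}
\|P_nh\|_{\ell^1}\le\varepsilon\|h\|_{\ell^1}+\gamma_n\|Ah\|_Y\quad\text{for all }h\in\ell^1,\ n\in\mathbb N,
\end{equation}
which is a form of the robust null space property (cf.~\cite[Chapter~4]{FouRau13}). Each of the two conditions just introduced yields it at once. The use of a sign vector in item (II) is taken from \cite{FHV16}.

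\begin{lemma}\label{lem:stab}
\leavevmode
\begin{itemize}
\item[(I)] Condition \eqref{eq:approx} implies \eqref{eq:stab} with $\gamma_n=\sum_{k=1}^n\|f^{(k)}\|_{Y^*}$.
\item[(II)] Property~\ref{property} implies \eqref{eq:stab} with $\varepsilon=\frac{\mu}{1+\mu}$ and the same $\gamma_n$.
\end{itemize}
\end{lemma}

\begin{proof}
For (I), sum \eqref{eq:coord} over $k\le n$. For (II), choose $\xi=P_n\xi$ with $\|\xi\|_{\ell^\infty}\le1$ and $\la\xi,h\ra=\|P_nh\|_{\ell^1}$. The corresponding $\eta$ gives
\[
\gamma_n\|Ah\|_Y\ge|\la A^*\eta,h\ra|\ge\|P_nh\|_{\ell^1}-\mu\bigl(\|h\|_{\ell^1}-\|P_nh\|_{\ell^1}\bigr).
\]
Divide by $1+\mu$ and use $\gamma_n/(1+\mu)\le\gamma_n$.
\end{proof}

For $\varepsilon=0$ the next lemma is the argument of \cite[Lemma~5.1 and Theorem~5.2]{BFH13}.

\begin{lemma}\label{lem:VI}
Suppose that \eqref{eq:stab} holds with $0\le\varepsilon<\frac12$. Then, for every $\xdag\in\ell^1$, formula \eqref{eq:phi} defines a concave index function, and \eqref{eq:VI} holds with $\beta=1-2\varepsilon$.
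\end{lemma}

\begin{proof}
Put $h=x-\xdag$. By the triangle inequality, $|h_k|-|x_k|+|\xdag_k|$ is at most $2|h_k|$ and also at most $2|\xdag_k|$. We use the first bound for $k\le n$ and the second for $k>n$, and obtain
\begin{align*}
\|h\|_{\ell^1}-\|x\|_{\ell^1}+\|\xdag\|_{\ell^1}
&\le2\|P_nh\|_{\ell^1}+2\sum_{k>n}|\xdag_k|\\
&\le2\varepsilon\|h\|_{\ell^1}+2\Bigl(\sum_{k>n}|\xdag_k|+\gamma_n\|Ah\|_Y\Bigr).
\end{align*}
Since $n$ is arbitrary, this is \eqref{eq:VI}.

Inserting $e^{(1)}$ in \eqref{eq:stab} gives $\gamma_n\|Ae^{(1)}\|_Y>\frac12$. So $\varphi$ is an infimum of nonnegative affine functions on $[0,\infty)$ whose slopes have a common positive lower bound. It is therefore concave, strictly increasing, and continuous on $(0,\infty)$. Finally, $\lim_{t\to0}\varphi(t)=\varphi(0)=0$ because the tails of $\xdag$ tend to zero.
\end{proof}

\section{Convergence rates for injective operators}\label{sec:4}

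What remains is to find approximate source elements. They come from a standard duality fact, which is also the first step in \cite[Proposition~5.2]{GerHof17}.

\begin{proposition}\label{pro:dense}
If $A$ is injective and weak$^*$-to-weak$^*$ continuous, then $\mathcal R(A^*|_Z)=\{A^*f:f\in Z\}$ is a dense subspace of $c_0$.
\end{proposition}

\begin{proof}
As $e^{(k)}\rightharpoonup^*0$, we have $[A^*f]_k=\la f,Ae^{(k)}\ra\to0$ for $f\in Z$, so $A^*f\in c_0$. If $h\in\ell^1=c_0^*$ annihilates all these sequences, then $Ah\in Z^*$ vanishes on $Z$, and $h=0$ by injectivity. The Hahn--Banach theorem gives density.
\end{proof}

We can now prove the main theorem. Case (I) shows that injectivity and continuity suffice. Case (II) is \cite[Theorem~5.5]{GerHof17} with its original constants.

\begin{theorem}\label{thm:main}
Let $A:\ell^1\to Y=Z^*$ be injective and weak$^*$-to-weak$^*$ continuous, let $\xdag\in\ell^1$ and let $\mu\in[0,1)$. If $\mu>0$, there are approximate source elements $f^{(k)}\in Z$ with tolerance $\frac{\mu}{1+\mu}$. In each of the following cases, $\varphi$ from \eqref{eq:phi} is a concave index function and \eqref{eq:VI} holds with $\beta=\frac{1-\mu}{1+\mu}$:
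\begin{itemize}
\item[(I)] $\mu>0$ and $\gamma_n=\sum_{k=1}^n\|f^{(k)}\|_{Y^*}$ for such elements,
\item[(II)] $\{\gamma_n\}_{n\in\mathbb N}$ is any sequence for which Property~\ref{property} holds with this $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon=\frac{\mu}{1+\mu}<\frac12$, so that $\beta=1-2\varepsilon$. If $\mu>0$, Proposition~\ref{pro:dense} provides $f^{(k)}\in Z$ with $\|e^{(k)}-A^*f^{(k)}\|_{\ell^\infty}\le2^{-k}\varepsilon$, and these satisfy \eqref{eq:approx}. In both cases Lemma~\ref{lem:stab} gives \eqref{eq:stab}, and Lemma~\ref{lem:VI} applies.
\end{proof}

The passage from \eqref{eq:VI} to rates is due to Hofmann and Math\'e \cite{HofMat12} and is quoted from there in \cite{GerHof17}, see also \cite[Section~4]{FleGer18}. Bernoulli's inequality gives a short proof that treats both parameter choices together.

\begin{corollary}\label{cor:rates}
In either case of Theorem~\ref{thm:main} we have
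\[
\|\xad-\xdag\|_{\ell^1}\le\frac{C}{\beta}\,\varphi(\delta),
\]
where $C=2$ if $\alpha$ satisfies \eqref{eq:apriori}, and $C=1+\tau+\frac{\tau+1}{q(\tau-1)}$ if $\alpha$ satisfies \eqref{eq:sdp}.
\end{corollary}

\begin{proof}
For any $\alpha>0$ put $s=\|A\xad-y^\delta\|_Y/\delta$ and $\lambda=\delta^p/(\alpha\varphi(\delta))$. Comparing $\xad$ with $\xdag$ in \eqref{eq:TIK} and using $s^p\ge1+p(s-1)$, we find
\[
\|\xad\|_{\ell^1}-\|\xdag\|_{\ell^1}\le\frac{\delta^p}{\alpha}\,\frac{1-s^p}{p}\le\lambda(1-s)\varphi(\delta).
\]
Moreover $\varphi(\|A\xad-A\xdag\|_Y)\le\varphi((1+s)\delta)\le(1+s)\varphi(\delta)$, since $\varphi$ is a concave index function. Hence \eqref{eq:VI} yields
\begin{equation}\label{eq:master}
0\le\beta\|\xad-\xdag\|_{\ell^1}\le\bigl(1+s+\lambda(1-s)\bigr)\varphi(\delta).
\end{equation}
Under \eqref{eq:apriori} we have $\lambda=1$, and the factor in front of $\varphi(\delta)$ equals $2$. Under \eqref{eq:sdp} we have $s\le\tau$, and the factor is at most $1+\tau+\lambda$. To bound $\lambda$, apply \eqref{eq:master} to $\alpha/q$. Then $\lambda$ is replaced by $q\lambda$ and $s$ by some $s'>\tau$, so nonnegativity of the factor gives $q\lambda\le\frac{s'+1}{s'-1}\le\frac{\tau+1}{\tau-1}$.
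\end{proof}

If $\xdag=P_n\xdag$ is sparse, then $\varphi(\delta)\le2\gamma_n\delta$ and the rate is linear.

\section{Injectivity and exact interpolation}\label{sec:5}

We have obtained rates without verifying Property~\ref{property}. That property nevertheless follows from the same elements $f^{(k)}$, which gives the remaining part of the result, \cite[Proposition~5.4]{GerHof17}.

\begin{proposition}\label{pro:equiv}
For a weak$^*$-to-weak$^*$ continuous operator $A:\ell^1\to Z^*$, each of the following statements implies the others:
\begin{itemize}
\item[(i)] $A$ is injective,
\item[(ii)] $\overline{\mathcal R(A^*|_Z)}^{\ell^\infty}=c_0$,
\item[(iii)] $e^{(k)}\in\overline{\mathcal R(A^*|_Z)}^{\ell^\infty}$ for all $k\in\mathbb N$,
\item[(iv)] for every $\mu\in(0,1)$, Property~\ref{property} holds with some sequence $\{\gamma_n\}_{n\in\mathbb N}$.
\end{itemize}
\end{proposition}

\begin{proof}
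The implication (i)$\Rightarrow$(ii) is Proposition~\ref{pro:dense}, and (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(iv): Choose $f^{(k)}$ satisfying \eqref{eq:approx} with $\varepsilon=\frac{\mu}{1+\mu}$. For $c=P_nc$ put $\eta_c=\sum_{k=1}^nc_kf^{(k)}$. Then
\begin{equation}\label{eq:near}
\|c-A^*\eta_c\|_{\ell^\infty}\le\varepsilon\|c\|_{\ell^\infty},
\end{equation}
and so $\|P_nA^*\eta_c\|_{\ell^\infty}\ge(1-\varepsilon)\|c\|_{\ell^\infty}$. The linear map $c\mapsto P_nA^*\eta_c$ of the $n$-dimensional space $P_n\ell^\infty$ into itself is thus injective, hence onto. Given $\xi$ as in Property~\ref{property}, solve $P_nA^*\eta_c=\xi$. This is (a) for $\eta=\eta_c$, and $\|c\|_{\ell^\infty}\le(1-\varepsilon)^{-1}=1+\mu$. Since $c_k=0$ for $k>n$ and $\varepsilon(1+\mu)=\mu$, item (b) follows from \eqref{eq:near}. Item (c) holds with $\gamma_n=(1+\mu)\sum_{k=1}^n\|f^{(k)}\|_{Y^*}$.

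(iv)$\Rightarrow$(i): If $Ah=0$, then Lemma~\ref{lem:stab}(II) gives $\|P_nh\|_{\ell^1}\le\frac12\|h\|_{\ell^1}$ for all $n$, so $h=0$.
\end{proof}

The wording of \cite[Property~4.2]{GerHof17} admits $\mu=0$, whereas the equivalence is proved there for $\mu\in(0,1)$, as it is in \cite[Proposition~12]{FleGer18}. The value $\mu=0$ is covered by Theorem~\ref{thm:main}(II), but it cannot be added to (iv). This is shown by the operator from \cite[Example~2.6]{FleHeg15}.

\begin{example}
Let $Y=Z=\ell^2$ and $[Ax]_j=(x_j-x_{j+1})/j$. This operator is injective, and it is weak$^*$-to-weak$^*$ continuous because it extends boundedly to $\ell^2$. For $h=e^{(1)}+\dots+e^{(m)}$ we have $\|P_1h\|_{\ell^1}=1$ and $\|Ah\|_Y=1/m$. Hence \eqref{eq:stab} fails for $\varepsilon=0$, and Property~\ref{property} fails for $\mu=0$, whatever the $\gamma_n$ are.

Approximate source elements can be written down directly. Let $f_j=j\,(1-\frac{j-k}{m})$ for $k\le j<k+m$ and $f_j=0$ otherwise. Then
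\[
A^*f=e^{(k)}-\frac1m\bigl(e^{(k+1)}+\dots+e^{(k+m)}\bigr),
\]
so that $\|e^{(k)}-A^*f\|_{\ell^\infty}=1/m$.
\end{example}

\section{Comparison and further remarks}\label{sec:6}

In \cite{GerHof17} the way from injectivity to \eqref{eq:VI} passes through a preadjoint of $A$, the density of its range, an induction that corrects one component at a time by convex combinations, a superposition that makes the bounds uniform in $\xi$, and a test with sign vectors. The proof of Theorem~\ref{thm:main}(I) keeps only the density and replaces the other steps by summing \eqref{eq:coord}. One sequence $\{f^{(k)}\}$ serves all $n$. We do not claim that the resulting $\gamma_n$ are the smallest possible, but by case (II) every rate function obtainable from \cite[Theorem~5.5]{GerHof17} is obtained here as well.

The proof of Proposition~\ref{pro:dense} uses only that the subspace $Z\subseteq Y^*$ separates the points of $Y$ and that $\la f,Ae^{(k)}\ra\to0$ for $f\in Z$. If $Y$ is an arbitrary Banach space and $A$ is weak$^*$-to-weak continuous, both facts hold with $Y^*$ in place of $Z$, and minimizers exist because the norm of $Y$ is weakly lower semicontinuous. Sections~\ref{sec:4} and~\ref{sec:5} therefore apply without further change to the setting of \cite{FleGer18}.

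Finally, suppose that $A$ is injective with closed range, so that \eqref{eq:opeq} is well-posed and $\|h\|_{\ell^1}\le K\|Ah\|_Y$ for some $K$. Then \eqref{eq:stab} holds with $\varepsilon=0$ and $\gamma_n=K$. Lemma~\ref{lem:VI} gives \eqref{eq:VI} with $\varphi(t)=2Kt$, and the proof of Corollary~\ref{cor:rates} yields the linear rate of \cite[Proposition~6.1]{GerHof17} for every $\xdag\in\ell^1$.

\end{document}
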